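\documentclass[aps,prb,twocolumn,nofootinbib,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Flux Attachment Without Backflow: No Bose Condensate and a Sharp Limit on Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much coherence can a change of statistics create by itself? ChernFormer multiplies a fermionic neural network by a Chern--Simons phase and can approach a Bose condensate. We ask what remains possible when the orbitals are arbitrary one-particle functions but have no backflow. We prove that the largest bosonic occupation then obeys $n_0\leq2N^{63/64}$. The bound holds for every Slater determinant and every pair phase that turns fermions into bosons, in any dimension, in the continuum or on a lattice. For the planar Chern--Simons phase we also find the slowest possible decay of typical correlations. In any disk containing on average $N_D$ particles, the one-body density matrix is at most a constant times $N_D^{-1/4}$ in units of the mean density, outside any prescribed small fraction of pairs of points. The filled lowest Landau level attains this order. Its Girvin--MacDonald exponent $1/2$ is therefore extremal among all Slater determinants. No gap, locality, or translation symmetry is assumed.
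\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An antisymmetric wave function becomes symmetric when it is multiplied by a phase that changes sign under exchange. The probability density is unaffected, but the Pauli restriction on occupation numbers is lost. Girardeau used this construction for impenetrable bosons on a line \cite{Girardeau}. In the plane it gives the composite bosons of the quantum Hall effect \cite{GM} and trial states for bosons in moat bands \cite{SGK}. Badalyan, Nazaryan, and Sedrakyan recently made it the basis of a neural architecture, ChernFormer, and showed that its condensate fraction can approach one \cite{BNS}. Their argument uses orbitals that depend on all particle coordinates. It leaves open whether this dependence is needed, or whether well-chosen one-particle orbitals would suffice.

Earlier results concern particular orbitals. For the Fermi sea on a ring, the largest occupation is of order $\sqrt N$ \cite{Lenard}, and localized orbitals in one dimension give less \cite{SW}. For the filled lowest Landau level, Girvin and MacDonald found correlations decaying as $r^{-1/2}$ \cite{GM}. The corresponding Coulomb-gas asymptotics are now rigorous \cite{WW,BDHK}. For other Chern insulators, response theory predicts a decay $r^{-\alpha}$ with a nonuniversal exponent \cite{Kvorning}. Simulations of the Hofstadter model reproduce the Landau-level law and a largest occupation of order $N^{3/4}$ \cite{Pauw24,Pauw26}. The hard core alone does not forbid condensation, since the optimal bound for $N$ hard-core bosons on $L$ sites is $N(L-N+1)/L$ \cite{TVS}. None of these results excludes a Slater determinant with a very small exponent, or with true long-range order.

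This suggests two questions. Can any choice of orbitals produce a condensate, perhaps if the pair phase is trained as well? And can any choice make the planar correlations decay more slowly than in a Landau level?

Both answers are negative. (i) The condensate fraction is at most $2N^{-1/64}$ for all orbitals and all pair phases, in every geometry. (ii) For the Chern--Simons phase, typical correlations decay at least as fast as $r^{-1/2}$, and this exponent is optimal. In particular, the exponent of Ref.~\cite{Kvorning} satisfies $\alpha\geq1/2$ for noninteracting fermions.

Section~\ref{sec:sector} defines the family of states. Sections~\ref{sec:cond} and \ref{sec:plane} state the two results and explain their origin, and Section~\ref{sec:disc} discusses what remains open. Complete proofs are in the appendices.

\section{The backflow-free sector}
\label{sec:sector}

\subsection{Arbitrary orbitals and an arbitrary pair phase}

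The particles move in a Borel subset $X$ of Euclidean space with a $\sigma$-finite measure $\dd x$. This includes regions, surfaces, and lattices. For $N\geq2$ orthonormal orbitals $\phi_\mu\in L^2(X)$, set
\begin{equation}
\begin{gathered}
\Psi_F=\frac{\det[\phi_\mu(x_j)]}{\sqrt{N!}},\qquad
\Psi=\Psi_F\prod_{i<j}w(x_i,x_j),\\
|w|=1,\qquad w(x,z)=-w(z,x)\quad(x\neq z).
\end{gathered}
\label{eq:ansatz}
\end{equation}
The pair phase $w$ is any measurable function with these two properties. The state $\Psi$ is normalized and bosonic.

The choice $w=\sgn(x-z)$ on a line gives Girardeau's map. In complex planar coordinates, the choice
\begin{equation}
w(x,z)=\frac{x-z}{|x-z|}
\label{eq:CS}
\end{equation}
gives a ChernFormer with one determinant and no backflow. A one-body envelope can be absorbed into the orbitals, and a symmetric pair phase into $w$.

\subsection{Coherence as an overlap}

Let $P(x,z)=\sum_\mu\phi_\mu(x)\overline{\phi_\mu(z)}$ be the projector onto the orbitals, and let $\rho(x)=P(x,x)$ be the density. Points with $\rho=0$ carry no particles and can be ignored. Removing a fermion at $x$ leaves the unit vector
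\begin{equation}
\sigma_x=\sqrt{N/\rho(x)}\;\Psi_F(x,\cdot).
\end{equation}
Write $w_x(z)=w(x,z)$, and let $\Gamma(u)$ denote multiplication by $\prod_ju(z_j)$. The bosonic one-body density matrix is
\begin{equation}
\begin{gathered}
\gamma(x,y)=\sqrt{\rho(x)\rho(y)}\,g(x,y),\\
g(x,y)=\langle\Gamma(w_y)\sigma_y|\Gamma(w_x)\sigma_x\rangle .
\end{gathered}
\label{eq:g}
\end{equation}
It has trace $N$. Its largest eigenvalue is $n_0$, and condensation means that $n_0/N$ stays positive as $N$ grows \cite{PO}.

Density fluctuations are described by the symmetric measure $\dd m=|P(z,z')|^2\dd z\,\dd z'$, of total mass $N$. The variance of $\sum_ju(x_j)$ is
\begin{equation}
\cV(u)=\frac12\int|u(z)-u(z')|^2\,\dd m .
\end{equation}
Appendix~\ref{app:det} shows that
\begin{equation}
|g(x,y)|^2\leq\exp\bigl[1-\cV(w_x\bar w_y)\bigr].
\label{eq:dephase}
\end{equation}
Moving a particle from $y$ to $x$ changes its statistical phase with every other particle. Equation~\eqref{eq:dephase} says that coherence survives only if this change fluctuates weakly.

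\section{Condensates}
\label{sec:cond}

\subsection{Can a single determinant condense?}

Our first result is the following. \emph{For every state of the form \eqref{eq:ansatz} and every point $y$ with $\rho(y)>0$,}
\begin{equation}
\int\rho(x)\,|g(x,y)|^{64}\,\dd x\leq2^{64}.
\label{eq:sumrule}
\end{equation}
\emph{Consequently,}
\begin{equation}
n_0\leq2N^{63/64}.
\label{eq:main}
\end{equation}
To obtain the second bound from the first, note that $n_0$ is the norm of the Hermitian kernel $g$ on $L^2(\rho\,\dd x)$. The Schur test gives $n_0\leq\sup_y\int\rho|g|\,\dd x$, and H\"older's inequality finishes the step.

For the original fermions, the normalized correlation obeys the exact sum rule $\int\rho|g|^2\dd x=1$. Equation~\eqref{eq:sumrule} shows that this form of the Pauli principle survives the change of statistics, with a higher power. The points that have a given degree of coherence with $y$ hold only a bounded number of particles, however large the system is.

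The proof in Appendix~\ref{app:pauli} deforms the statistics. We replace $w$ by $w\,h(\lambda w)$, where $h$ is a quadratic polynomial with $h(0)=1$. At $\lambda=0$ the particles are bosons. On the circle $|\lambda|=1$, their exchange factor has negative real part after averaging over $\lambda$ and $\ii\lambda$, so a Pauli inequality applies. Analyticity carries this inequality to the center of the circle. The deformation changes the norm of the state, but Eq.~\eqref{eq:dephase} bounds the resulting loss by a fixed power of $|g|$.

\subsection{What must the network add?}

The fidelity with an ideal condensate $\prod_j\phi(x_j)$ is at most $n_0/N$. It therefore tends to zero uniformly over the whole family \eqref{eq:ansatz}, whatever optimizer is used.

The result also restricts superpositions. The quantity
\[
\sqrt{n_0}=\sup_{\|\phi\|=1}\Bigl\|\sqrt N\int\bar\phi(x)\Psi(x,\cdot)\,\dd x\Bigr\|
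\]
is a norm of $\Psi$. If a normalized state is a sum $\sum_a c_a\Psi_a$ of states \eqref{eq:ansatz}, each with its own orbitals and pair phase, then
\begin{equation}
\frac{n_0}{N}\leq2\Bigl(\sum_a|c_a|\Bigr)^2N^{-1/64}.
\end{equation}
A fixed number of determinants with bounded weights cannot condense.

Both the unit modulus and the determinant matter. With the orbitals $\bar z^k\phi(z)$, $0\leq k<N$, and the phase \eqref{eq:CS}, the additional Jastrow factor $\prod_{i<j}|z_i-z_j|^{-1}$ gives exactly $\prod_j\phi(z_j)$. This cancellation underlies Read's order parameter \cite{Read}. On a line, the identity $\prod_{i<j}\sgn(x_i-x_j)=\operatorname{Pf}[\sgn(x_i-x_j)]$ for even $N$ shows that a paired backbone can also give an exact condensate.

\section{The Landau level as an extremal state}
\label{sec:plane}

\subsection{How slowly can coherence decay?}

We now take the plane with its area measure and the phase \eqref{eq:CS}. For a disk $D$, let $N_D=\int_D\rho$ be the mean particle number and $\bar\rho=N_D/|D|$ the mean density.

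Our second result is the following. \emph{For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $N$, every set of orbitals, and every disk with $N_D>0$,}
\begin{equation}
|\gamma(x,y)|\leq C_\epsilon\,\bar\rho\,N_D^{-1/4}
\label{eq:sharp}
\end{equation}
\emph{on $D\times D$ outside a set of measure at most $\epsilon|D|^2$.}

At bounded density, the right-hand side is $O(R^{-1/2})$ for a disk of radius $R$. Suppose that a sequence of states has $|\gamma(x,y)|\geq c|x-y|^{-\alpha}$ on a fixed positive fraction of the pairs in arbitrarily large disks. Then
\begin{equation}
\alpha\geq\tfrac12 .
\end{equation}

The exponent comes from two opposing effects. Large density fluctuations destroy coherence through Eq.~\eqref{eq:dephase}. Small fluctuations also destroy it, because the position of a missing particle can then be inferred from the others. The second effect is familiar from uncertainty inequalities for Bose gases \cite{PS}. We estimate it with a logarithmic test function, following McBryan and Spencer \cite{MS} and Koma and Tasaki \cite{KT}.

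The first estimate involves fluctuations of $\arg(z-x)$, and the second involves those of $\ln|z-x|$. These functions are harmonic conjugates. When the two estimates are multiplied, their fluctuation terms cancel up to a singular integral, which can be controlled at most points $x$. Appendix~\ref{app:plane} carries this out for an arbitrary projector.

\subsection{A state that reaches the limit}

Consider the filled lowest Landau level of the sphere in a planar coordinate. Its orbitals span the functions
\begin{equation}
\bar z^{\,k}(1+|z|^2)^{-(N+1)/2},\qquad 0\leq k<N.
\label{eq:LLL}
\end{equation}
The density is $N/[\pi(1+|z|^2)^2]$, so the unit disk has $N_D=N/2$. For this state,
\begin{equation}
n_0\geq\ee^{-1/4}N^{3/4},\qquad
|\gamma(x,y)|\geq c_\epsilon\,\bar\rho\,N_D^{-1/4},
\label{eq:lower}
\end{equation}
where $c_\epsilon>0$ and the second bound holds for all but a fraction $\epsilon$ of the pairs in the unit disk. This scaling is the known Girvin--MacDonald law \cite{GM,BDHK}; Appendix~\ref{app:LLL} gives a short proof in the form needed here. It shows that Eq.~\eqref{eq:sharp} cannot be improved by any factor that vanishes as $N_D\to\infty$.

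\section{Discussion and outlook}
\label{sec:disc}

An unrestricted ChernFormer leaves the long-distance order free \cite{BNS}. With one-particle orbitals, the same construction excludes condensation, and training the pair phase does not help. A condensate learned by this architecture at large $N$ therefore requires correlations in the fermionic backbone beyond Hartree--Fock theory.

The Landau-level exponent, meanwhile, becomes a benchmark for all Slater determinants, including metals and disordered states. Its extremal role resembles that of the Landau level in the quantum-metric inequality for Chern bands \cite{Roy}, although no band structure enters here. A composite-boson exponent below $1/2$ certifies that the underlying fermions are not in a Slater determinant.

The best exponent for $n_0$ itself remains open. Equation~\eqref{eq:main} is an asymptotic statement and improves on $n_0\leq N$ only for $N>2^{64}$. For the Chern--Simons phase, the optimal exponent lies between $3/4$ and $63/64$. We expect $3/4$, but Eq.~\eqref{eq:sharp} does not prove this, because rare pairs could dominate an eigenvalue. Sums of a few determinants with large cancelling weights are also outside our bounds.

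\appendix

\section{Determinant inequalities}
\label{app:det}

Let $V$ be the span of the orbitals and $e_x=P(\cdot,x)/\sqrt{\rho(x)}$. This is a unit vector, and every function in $V$ orthogonal to it vanishes at $x$. Expanding $\Psi_F$ in a basis that begins with $e_x$ shows that $\sigma_x$ is a normalized Slater determinant of $V\ominus e_x$.

Let $|u|=1$, and let $1\geq s_1\geq\dots\geq s_N$ be the singular values of $PuP$ on $V$. Then
\[
\sum_ks_k^2=\int u(z)\bar u(z')\,\dd m=N-\cV(u).
\]
The compression of $\Gamma(u)$ to $\bigwedge^{N-1}V$ is the exterior power of $PuP$ and has norm $s_1\cdots s_{N-1}$. Since $s^2\leq\ee^{s^2-1}$,
\[
|\langle\sigma_y|\Gamma(u)\sigma_x\rangle|^2\leq\ee^{1-\cV(u)} .
\]
Taking $u=w_x\bar w_y$ proves Eq.~\eqref{eq:dephase}. This refines the adjugate bound used in Ref.~\cite{SW}.

Next let $t>0$, with $\rho t$ and $\rho/t$ integrable. Let $P_t$ be the positive matrix with entries $\int\bar\phi_\mu t\phi_\nu$, and put
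\[
\cZ(t)=\det P_t=\|\Gamma(\sqrt t)\Psi_F\|^2 .
\]
We need three bounds:
\begin{gather}
\|\Gamma(\sqrt t)\sigma_x\|^2\leq\cZ(t)\int\frac{|e_x|^2}{t},
\label{eq:A1}\\
\ln\cZ(t)\geq\int\rho\ln t,
\label{eq:A2}\\
\ln\cZ(t)+\ln\cZ(1/t)\leq\int\Bigl[\frac{t(z)}{t(z')}-1\Bigr]\dd m .
\label{eq:A3}
\end{gather}
By Cramer's rule, the left side of Eq.~\eqref{eq:A1} equals $\cZ(t)\langle e_x|P_t^{-1}e_x\rangle$. The Cauchy--Schwarz inequality then gives
\[
\langle e_x|P_t^{-1}e_x\rangle
=\sup_{f\in V}\frac{|\langle e_x|f\rangle|^2}{\int t|f|^2}
\leq\int\frac{|e_x|^2}{t}.
\]
Equation~\eqref{eq:A2} is Jensen's inequality for the probability density $|\Psi_F|^2$. Equation~\eqref{eq:A3} is $\ln\det M\leq\Tr M-N$ for $M=P_t^{1/2}P_{1/t}P_t^{1/2}$.

\section{Proof of the occupation bound}
\label{app:pauli}

\emph{A Pauli inequality.} Let $v(x,z)$ be bounded and put $\eta_x=\Gamma(v_x)\sigma_x$. Let $f$ be square integrable with values in an auxiliary Hilbert space. The function
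\[
\Xi(x,x_1,\dots,x_N)=f(x)\,\Psi_F(x_1,\dots,x_N)\prod_j\overline{v(x,x_j)}
\]
is antisymmetric in its last $N$ arguments. If $\Pi$ exchanges $x$ and $x_1$, the expectation of the full antisymmetrizing projector in $\Xi$ is $(\|\Xi\|^2-N\langle\Xi|\Pi\Xi\rangle)/(N+1)$. This number is nonnegative. Written out, the inequality is
\begin{multline}
\iint\langle f(x)|f(x')\rangle\,v(x,x')\overline{v(x',x)}\,\sqrt{\rho\rho'}\,\langle\eta_{x'}|\eta_x\rangle\\
\leq\int\|f(x)\|^2\,\cZ(|v_x|^2),
\label{eq:pauli}
\end{multline}
where a prime on a function denotes evaluation at $x'$.

\emph{The deforming polynomial.} Define
\begin{equation}
h(\zeta)=1+\beta\zeta+\tfrac13\zeta^2,\qquad\beta=\sqrt{112/99}.
\end{equation}
Its roots are complex conjugates of modulus $\sqrt3$. For $|\zeta|=1$ it follows that
\begin{equation}
|h(\zeta)|^2\geq\tfrac19(\sqrt3-1)^4>\tfrac1{32}.
\label{eq:hmin}
\end{equation}
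Moreover, $-\Re[h(\zeta)\overline{h(-\zeta)}]=\beta^2-|1+\zeta^2/3|^2$, so
\begin{equation}
-\Re\bigl[h(\zeta)\overline{h(-\zeta)}+h(\ii\zeta)\overline{h(-\ii\zeta)}\bigr]=\tfrac4{99}.
\label{eq:hsign}
\end{equation}

Let $\oint$ denote the average over the unit circle. The moments $\mu_k=\oint\zeta^k|h|^{-2}$ are real and even in $k$. The function $h/|h|^2=1/\bar h$ has mean one and no positive Fourier modes. Hence
\begin{gather*}
\mu_0+\beta\mu_1+\tfrac13\mu_2=1,\qquad\beta\mu_0+\tfrac43\mu_1=0,\\
\tfrac13\mu_0+\beta\mu_1+\mu_2=0,
\end{gather*}
which gives $\mu_0=99/32$ and $\mu_1=-\frac34\beta\mu_0$. For $|\omega|=1$, the ratio $h(\omega\zeta)/h(\zeta)$ also has mean one. Therefore
\begin{align}
\oint\Bigl|\frac{h(\omega\zeta)}{h(\zeta)}\Bigr|^2-1
&=|\omega-1|^2\oint\frac{|\beta+\frac13(1+\omega)\zeta|^2}{|h(\zeta)|^2}\nonumber\\
&=|\omega-1|^2\mu_0\Bigl[\beta^2-|1+\omega|^2\Bigl(\frac{\beta^2}4-\frac19\Bigr)\Bigr]\nonumber\\
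&\leq\tfrac72|\omega-1|^2 .
\label{eq:hratio}
\end{align}

Now let $|u|=1$ and $t=|h(\lambda u)|^2$, and average over $\lambda$. Since $\oint\ln|h|=0$, Eq.~\eqref{eq:A2} gives $\oint\ln\cZ(1/t)\geq0$. Equations~\eqref{eq:A3} and \eqref{eq:hratio} then give
\begin{equation}
\oint\ln\cZ\bigl(|h(\lambda u)|^2\bigr)\leq7\,\cV(u).
\label{eq:cost}
\end{equation}

\emph{The bound on the circle.} Fix $y$ and change gauge by setting
\[
u(x,z)=w(x,z)\,\overline{w(y,x)}\,\overline{w(y,z)} .
\]
This is again unimodular, and antisymmetric off the diagonal. Define
\begin{gather*}
v^\lambda=u\,h(\lambda u),\qquad\eta_x^\lambda=\Gamma(v_x^\lambda)\sigma_x,\\
F_x(\lambda)=\langle\sigma_y|\eta_x^\lambda\rangle,\qquad
\cZ_x(\lambda)=\cZ(|v^\lambda_x|^2).
\end{gather*}
The function $F_x$ is a polynomial with $|F_x(0)|=|g(x,y)|$.

Fix $|\lambda|=1$, and let the labels $1$ and $2$ refer to $\lambda$ and $\ii\lambda$. For all $x,x'$,
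\begin{equation}
\Re\sum_{j=1,2}v^j(x,x')\overline{v^j(x',x)}\geq\tfrac4{99}.
\label{eq:positive}
\end{equation}
Off the diagonal this is Eq.~\eqref{eq:hsign}. On the diagonal, which matters for lattices, it follows from Eq.~\eqref{eq:hmin}. Equations~\eqref{eq:A1} and \eqref{eq:hmin} also give $\|\eta_x^j\|^2\leq32\,\cZ^j_x$.

For a bounded function $\varphi\geq0$, apply Eq.~\eqref{eq:pauli} with $v=v^1$ and
\[
f(x)=\varphi(x)\sqrt{\rho(x)}\;\eta_x^1\otimes\eta_x^2\otimes\overline{\eta_x^2}.
\]
Apply it again with the labels exchanged. In both cases the inner products combine into the same nonnegative kernel,
\[
H(x,x')=|\langle\eta^1_x|\eta^1_{x'}\rangle\langle\eta^2_x|\eta^2_{x'}\rangle|^2 .
\]
Adding the two inequalities and using Eq.~\eqref{eq:positive} yields
\begin{equation}
\iint\varphi\varphi'\rho\rho'H\leq2^{21}\int\varphi^2\rho\,(\cZ_x^1\cZ_x^2)^2,
\label{eq:HS}
\end{equation}
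because $\frac{99}{4}\cdot2\cdot32^3<2^{21}$.

The left side is the squared Hilbert--Schmidt norm of $\int\varphi\rho\,|\eta_x^1\otimes\eta_x^2\rangle\langle\eta_x^1\otimes\eta_x^2|$. Testing this operator on the unit vector $\sigma_y\otimes\sigma_y$ shows that the left side is at least $(\int\varphi\rho\,|F_x^1F_x^2|^2)^2$. We choose $\varphi=|F_x^1F_x^2|^2/(\cZ_x^1\cZ_x^2)^2$, which is bounded at fixed $N$. Equation~\eqref{eq:HS} then implies
\begin{equation}
\int\rho(x)\,\frac{|F_x(\lambda)F_x(\ii\lambda)|^4}{[\cZ_x(\lambda)\cZ_x(\ii\lambda)]^2}\,\dd x\leq2^{21}.
\label{eq:circle}
\end{equation}

\emph{Return to the bosonic point.} Average Eq.~\eqref{eq:circle} over $\lambda$. By convexity of the exponential, the average of the fraction is at least
\[
\exp\Bigl[8\oint\ln|F_x|-4\oint\ln\cZ_x\Bigr]
\geq|g(x,y)|^8\,\ee^{-28\cV(u_x)} .
\]
Here we used subharmonicity of $\ln|F_x|$ and Eq.~\eqref{eq:cost}. Finally, $\cV(u_x)=\cV(w_x\bar w_y)$, so Eq.~\eqref{eq:dephase} gives $\ee^{-\cV(u_x)}\geq|g|^2/\ee$. Thus
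\[
\int\rho\,|g|^{64}\,\dd x\leq\ee^{28}\,2^{21}<2^{64},
\]
which proves Eq.~\eqref{eq:sumrule}.

\section{Proof of the sharp planar bound}
\label{app:plane}

Translate and rescale so that $D$ is the unit disk, and let $0<\epsilon<1$. The letter $C$ denotes absolute constants. A statement holds \emph{typically} if it fails on a fraction at most $C\epsilon$ of $D\times D$. It suffices to prove that Eq.~\eqref{eq:sharp} holds typically. We may thus assume $|x-y|\geq\epsilon$.

Choose powers of two $r_1>\dots>r_{J+1}=\delta$ with
\begin{equation}
10r_1<\epsilon,\qquad20r_{j+1}\leq\epsilon r_j .
\label{eq:scales}
\end{equation}
The integer $J$ will depend only on $\epsilon$. We call an ordered pair $(z,z')$ a bond and write $d=|z-z'|$. For a dyadic square $Q$ of side $r\geq\delta$, let $Q^*$ be the concentric square of side $5r$, and set
\begin{equation}
K_Q=r^{-2}\int_{z\in Q^*}\min(d,\delta)^2\,\dd m .
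\end{equation}
Let $K(x)$ be this number for the square of side $\delta$ that contains $x$.

We use Markov's inequality in the following form. Suppose that $Y\geq0$ has integral at most $C\delta^2B_Q$ over $(Q\cap D)\times D$ for every square $Q$ of side $\delta$. Then typically $Y(x,y)\leq B_Q/\epsilon$, where $x\in Q$.

\emph{A pointwise inequality.} Put $f_x(z)=\min(|z-x|,\delta)$ and
\begin{gather*}
\tau_x=\ln\frac{f_x(z')}{f_x(z)},\qquad\vartheta_x=\arg\frac{z'-x}{z-x},\\
\cW=\int[\cosh(\tau_x-\tau_y)-1]\,\dd m,\\
\cV=\cV(w_x\bar w_y)=\int[1-\cos(\vartheta_x-\vartheta_y)]\,\dd m,\\
S(x,y)=\int|P(z,x)|^2\,\frac{f_x(z)}{f_y(z)}\,\dd^2z .
\end{gather*}
Let $t=f_y/f_x$. By Fubini's theorem, $\rho t^{\pm1}$ is integrable for almost all $x,y\in D$. The Cauchy--Schwarz inequality gives
\[
|g|\leq\|\Gamma(t^{1/2})\sigma_x\|\,\|\Gamma(t^{-1/2})\sigma_y\| .
\]
Equations~\eqref{eq:A1} and \eqref{eq:A3} turn this into $|\gamma|^2\leq S(x,y)S(y,x)\ee^{\cW}$. Multiplying by Eq.~\eqref{eq:dephase}, we obtain
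\begin{equation}
|\gamma(x,y)|^4\leq\rho(x)\rho(y)\,S(x,y)S(y,x)\,\ee^{1+\cW-\cV}.
\label{eq:pointwise}
\end{equation}

\emph{Cancellation near the two points.} Let $\cV_0$ be the part of $\cV$ from bonds with $d\leq\delta$ and with $z$ within $2\delta$ of $x$ or $y$. We claim that typically
\begin{equation}
\cW-\cV_0\leq\frac C\epsilon\,[K(x)+K(y)].
\label{eq:near}
\end{equation}

Consider first the bonds with $d>\delta$, and put $p_x=\delta/f_x\geq1$. By symmetry of $m$, their contribution to $\cW$ is at most the integral over these bonds of
\[
p_x(z)p_y(z')-1=[p_x(z)-1]\,p_y(z')+[p_y(z')-1].
\]
The function $p_x(z)-1$ vanishes for $|x-z|\geq\delta$, and its integral over $x$ is $\pi\delta^2$. Also, $\int_Dp_y\,\dd^2y\leq2\pi$. By Markov's inequality, the two terms typically contribute at most $K(x)/\epsilon$ and $K(y)/\epsilon$.

A bond with $d\leq\delta$ contributes to $\cW$ only if $z$ is within $2\delta$ of one of the two points, say $x$. Then $\tau_y=0$ and $|\vartheta_y|\leq Cd/\epsilon$. With $\zeta=(z'-z)/(z-x)$, we have $\vartheta_x=\arg(1+\zeta)$ and $|\tau_x|\leq\bigl|\ln|1+\zeta|\bigr|$. For $|x-z|>2d$, Taylor expansion gives
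\begin{multline}
\cosh\tau_x+\cos(\vartheta_x-\vartheta_y)-2\\
\leq\tfrac12\Re\zeta^2+C|\zeta|^3+C|\zeta|\,d/\epsilon .
\label{eq:taylor}
\end{multline}
For $|x-z|\leq2d$, the left side is at most $|1+\zeta|+|1+\zeta|^{-1}$. This bound and the last two terms of Eq.~\eqref{eq:taylor} each have integral at most $Cd^2$ over their range of $x$. After integration over the bonds, they typically contribute at most $K(x)/\epsilon$.

For $x$ in a square $Q$ of side $\delta$, the remaining term is half the real part of
\[
I(x)=\int_{z\in Q^*,\,d\leq\delta}\frac{(z'-z)^2}{(x-z)^2}\,\mathbf 1_{2d<|x-z|<2\delta}\,\dd m .
\]
Let $\mathcal B$ be principal-value convolution with $z^{-2}$, the Beurling transform. The Calder\'on--Zygmund theorem \cite{Stein} states that $\mathcal B$ is bounded on $L^2$, and that for $\omega\in L^1\cap L^2$ the set $\{|\mathcal B\omega|>s\}$ has area at most $C\|\omega\|_1/s$.

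If $b_{z,r}$ is the uniform probability density on the disk of radius $r$ about $z$, then $\mathcal Bb_{z,r}(x)=(x-z)^{-2}\mathbf 1_{|x-z|>r}$. Hence $I=\mathcal B\omega$, with the $L^2$-convergent integral
\[
\omega=\int_{z\in Q^*,\,d\leq\delta}(z'-z)^2\,(b_{z,2d}-b_{z,2\delta})\,\dd m .
\]
Since $\|\omega\|_1\leq2\delta^2K_Q$, we have $|I|\leq K_Q/\epsilon$ outside an area $C\epsilon\delta^2$. Summing over squares, and repeating the argument at $y$, proves Eq.~\eqref{eq:near}.

\emph{Dephasing from larger scales.} For $j\leq J$, let $G_j(x,y)$ be the part of $\cV$ from bonds with
\[
\epsilon r_j/4<|z-x|\leq5r_j .
\]
We claim that, for each $j$, typically
\begin{equation}
G_j(x,y)\geq c_\epsilon K(x),
\label{eq:gain}
\end{equation}
with $c_\epsilon>0$ independent of $j$ and $J$.

Fix $y$, a dyadic square $Q$ of side $r=r_j$, and a bond with $z\in Q^*$. For $x\in Q$, the displacement $s=x-z$ obeys $|s|\leq5r$, and
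\[
\sin(\vartheta_x-\vartheta_y)
=\frac{\Im\bigl[\ee^{-\ii\vartheta_y}\bigl(|s|^2-(z'-z)\bar s\bigr)\bigr]}{|z'-x|\,|z-x|}.
\]
After division by $dr$, the numerator is a real polynomial of degree at most two in $s/r$, with unit gradient at the origin. The unit sphere in the space of quadratic polynomials is compact, and their zero sets have area zero. The numerator therefore has modulus at least $a_\epsilon dr$, for some $a_\epsilon>0$, outside an area $\epsilon r^2/4$. The denominator is at most $5r(d+5r)$.

We also remove the disk $|s|\leq\epsilon r/4$ and use $1-\cos\geq\frac12\sin^2$. For all $x\in Q$ outside an area $\epsilon r^2/2$, the bond then enters $G_j$ with weight at least $a'_\epsilon\min(d,\delta)^2/r^2$, where $a'_\epsilon>0$ depends only on $\epsilon$.

Integrating over bonds shows that the mean of $G_j$ over any subset of $Q$ of area at least $\epsilon r^2$ is at least $a'_\epsilon K_Q/2$. The set where $G_j<a'_\epsilon K_Q/2$ must therefore have area less than $\epsilon r^2$. The mean of $K(x)$ over $Q$ is at most $25K_Q$, so $K(x)\leq25K_Q/\epsilon$ outside another area $\epsilon r^2$. This proves Eq.~\eqref{eq:gain}.

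By Markov's inequality applied to the number of failures, Eq.~\eqref{eq:gain} typically holds for at least half of the $J$ scales. The same is true at $y$. Equation~\eqref{eq:scales} makes all the annuli disjoint from each other and from the region defining $\cV_0$. Thus, typically,
\[
\cV-\cV_0\geq\tfrac12Jc_\epsilon\,[K(x)+K(y)].
\]
The constant in Eq.~\eqref{eq:near} does not depend on $J$. We can therefore fix $J$ so large that typically
\begin{equation}
\cW-\cV\leq-K(x)-K(y).
\label{eq:net}
\end{equation}

\emph{Conclusion.} Typically $\rho(x),\rho(y)\leq N_D/\epsilon$. We also have $\int_D\dd^2y/f_y\leq C/\delta$. For a square $Q$ of side $\delta$, the Cauchy--Schwarz inequality gives
\[
\int_{Q\cap D}\dd^2x\int|P(z,x)|^2f_x(z)\,\dd^2z\leq\delta\sqrt{N_DK_Q}.
\]
Hence, typically, $S(x,y)\leq\sqrt{N_DK(x)}/(\epsilon\delta^2)$, and likewise for $S(y,x)$. Inserting these bounds and Eq.~\eqref{eq:net} into Eq.~\eqref{eq:pointwise} yields
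\[
|\gamma|^4\leq\frac{\ee N_D^3}{\epsilon^4\delta^4}\sqrt{K(x)K(y)}\;\ee^{-K(x)-K(y)}
\leq\frac{N_D^3}{\epsilon^4\delta^4}.
\]
Since $\bar\rho=N_D/\pi$ and $\delta$ depends only on $\epsilon$, this proves Eq.~\eqref{eq:sharp}.

\section{Landau-level estimates}
\label{app:LLL}

Put $n=N-1$, and let $U$ be the span of the functions \eqref{eq:LLL} with $N$ replaced by $n$. The vector $\xi_x=\Gamma(w_x)\sigma_x$ is a Slater determinant of the space $\ell_xU$, where
\[
\ell_x(z)=\frac{|z-x|}{\sqrt{(1+|z|^2)(1+|x|^2)}}
\]
is the chordal distance. Magnetic rotations of the sphere act unitarily on $L^2$ and irreducibly on $U$, and they carry $\ell_0U$ to every $\ell_xU$.

Take the orthonormal basis $a_k\propto\bar z^{k-1}(1+|z|^2)^{-N/2}$ of $U$, with $1\leq k\leq n$. Multiplication by $\ell_0$ preserves angular momentum. The normalized vector $\ell_0a_k$ is therefore $\cos\theta_k\,a_k+\sin\theta_k\,b_k$, where the $b_k$ are orthonormal and orthogonal to $U$.

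Under $|a_k|^2$, the variable $t=\ell_0^2$ has density proportional to $t^{k-1}(1-t)^{n-k}$. The beta integral gives
\[
\cos^2\theta_k=\frac{\langle\sqrt t\rangle^2}{\langle t\rangle}
=\prod_{j=k}^n\Bigl[1+\frac1{4j(j+1)}\Bigr]^{-1}\geq\ee^{-1/(4k)} .
\]
In particular, $\tan^2\theta_k\leq1/(3k)$. Every $\xi_x$ has squared overlap
\[
\kappa=\prod_k\cos^2\theta_k\geq(\ee N)^{-1/4}
\]
with the Slater determinant of $U$. Since $n_0$ is also the norm of $\int\rho\,|\xi_x\rangle\langle\xi_x|$, we obtain $n_0\geq N\kappa$. This is the first bound in Eq.~\eqref{eq:lower}.

Let $a_k^x,b_k^x$ be the rotated vectors, and define
\[
T_x=\sum_k\tan\theta_k\,|b^x_k\rangle\langle a^x_k|,\qquad M=T_y^\dagger T_x .
\]
The space $\ell_xU$ is the graph of $T_x$, so $|g(x,y)|=\kappa\,|\det(1+M)|$. We have $\|M\|\leq1/3$ and $\Tr M^\dagger M\leq\sum_k\tan^4\theta_k<1$. The series for $\Tr\ln(1+M)$ therefore gives
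\begin{equation}
|g(x,y)|\geq\kappa\,\ee^{-1-|\Tr M|}.
\label{eq:glower}
\end{equation}
By the Cauchy--Schwarz inequality,
\[
|\Tr M|^2\leq\frac19\sum_{k,l}\frac{|\langle b_l^y|b_k^x\rangle|^2}{(kl)^{1/4}}\;
\sum_{k,l}\frac{|\langle a_k^x|a_l^y\rangle|^2}{(kl)^{3/4}} .
\]
Bessel's inequality and $2(kl)^{-1/4}\leq k^{-1/2}+l^{-1/2}$ bound the first sum by $2\sqrt n$. By Schur orthogonality, each squared overlap in the second sum has rotational average $1/n$. That sum therefore has average at most $16/\sqrt n$.

The mean of $|\Tr M|^2$ over the sphere is thus at most $32/9$. On the unit disk, spherical and planar area are comparable and $\rho\geq N/(4\pi)$. Chebyshev's inequality and Eq.~\eqref{eq:glower} now give the second bound in Eq.~\eqref{eq:lower}.

\end{document}
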